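\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Conditionally Sharp Restricted Isometry Threshold for Affine Matrix Rank Minimization at Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine matrix rank minimization (AMRM) problem asks for a matrix of least rank in an affine space. A solution of rank $r$ is unique once the restricted isometry constant satisfies $\delta_{2r}<1$, but the guarantee for nuclear norm minimization stops at $1/\sqrt2$. This paper asks how far any polynomial-time algorithm can go. For each fixed rank $r$ and order $K\ge2r$, we define an algebraic number $\delta^*(r,K)<1$ by a finite-dimensional extremal problem. First, we prove that recovery under $\delta_K\le\delta$, for any fixed $\delta>\delta^*$, is at least as hard as finding the planted root of a random real quadratic system with linearly many equations. The hardness of that problem is a hypothesis, which we support by an unconditional low-degree lower bound. Second, for every fixed $\delta<\delta^*$, we give a deterministic algorithm that recovers every matrix of rank at most $r$ to any accuracy, stably under noise. This part is unconditional. The running time is polynomial, with an exponent depending on $r$, $K$ and $\delta$. Finally, we prove that $0.736<\delta^*(1,2)<(7+4\sqrt2)/17\approx0.7445$, and that at order $tr$ the critical restricted condition number is $4t-1+O(1/t)$, uniformly in $r$.
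\end{abstract}

\begin{IEEEkeywords}
Affine matrix rank minimization problem, Restricted isometry property, Computational threshold, Planted quadratic system.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Many tasks in control, imaging and machine learning require a low-rank matrix to be reconstructed from linear measurements. They are modeled by the affine matrix rank minimization problem
\begin{equation}
(\mathrm{AMRM})\qquad\min_{X\in\R^{m\times n}}\rank(X)\quad\mathrm{s.t.}\quad\A(X)=b,
\end{equation}
where $\A:\R^{m\times n}\to\R^d$ is linear and $b\in\R^d$. The problem is NP-hard, and its usual convex relaxation is
\begin{equation}
(\mathrm{NAMRM})\qquad\min_{X\in\R^{m\times n}}\|X\|_*\quad\mathrm{s.t.}\quad\A(X)=b.
\end{equation}
Recht, Fazel and Parrilo \cite{RFP} showed that (NAMRM) recovers all matrices of rank $r$ under a restricted isometry property (RIP). Cai and Zhang \cite{CZ} obtained the condition $\delta_{tr}(\A)<\sqrt{(t-1)/t}$ for $t\ge4/3$, and showed that it cannot be relaxed for (NAMRM) as $r$ grows.

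Nonconvex surrogates promise more. Schatten quasi-norm minimization with a small exponent is exact whenever $\delta_{2r+2}(\A)<1$ \cite{MBS}. Cui, Peng, Li, Jia and Wen \cite{Cui} proposed the surrogate $\sum_i\sigma_i^{1/2}(\sigma_i+\epsilon)^{\alpha-1/2}$. They stated an RIP condition for its global minimizer and designed a thresholding iteration whose guarantee concerns stationary points. The distance between these two statements suggests a question that does not depend on the surrogate: for which restricted isometry constants can (AMRM) actually be solved in polynomial time?

Sharp RIP thresholds are known for particular formulations. Besides \cite{CZ}, examples are the value $1/2$ for the absence of spurious local minima in rank-one semidefinite recovery \cite{ZSL} and the recent results on the rank-restricted matrix LASSO \cite{MZ,Zhang}. Conditional lower bounds against all polynomial-time algorithms are known for noisy or approximate sparse least squares \cite{ZWJ,LMW}. These results do not locate an algorithm-independent constant for (AMRM).

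We locate it for every fixed rank, subject to one average-case hypothesis. For $K\ge2r$ we define a number $\delta^*(r,K)$ with the following properties.
\begin{itemize}
\item Above $\delta^*$, a polynomial-time recovery algorithm would find the planted root of $Cp$ random real quadratic equations in $p$ unknowns, for some constant $C$ (Theorem \ref{th:hard}). We assume, but do not prove, that this is impossible. We do prove that polynomials of degree proportional to $p$ fail to detect the root (Theorem \ref{th:ld}).
\item Below $\delta^*$, there is a deterministic polynomial-time algorithm for all $\A$ and all matrices of rank at most $r$ (Theorem \ref{th:alg}). No hypothesis is needed. The exponent depends on $r$, $K$ and the distance to the threshold.
\item The threshold exceeds the Cai--Zhang bound for $(r,K)=(1,2)$, and for $K=tr$ with any $r$ and any integer $t\ge8$ (Theorems \ref{th:high} and \ref{th:one}). In particular, rank-one matrices can be recovered in polynomial time under $\delta_2\le0.736$.
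\end{itemize}

Both directions rest on one finite-dimensional object, which we call an obstruction. The algorithm builds a Gaussian imitation of the part of the solution that it has not found. If it stalls, then $\A$, restricted to the solution and a few imitations, is close to an obstruction. Conversely, every obstruction can be concealed in a random quadratic system. Turning the failures of one algorithm into hardness for all algorithms follows the spirit of Raghavendra \cite{Rag}. Building an imitation by multiplicative weights is an idea from \cite{TTV,LRS}, and concealing a vector in the kernel of a random matrix resembles the quiet planting of \cite{BKW}.

Section \ref{sec2} defines the threshold and collects the tools. Section \ref{sec3} gives the reduction above the threshold, and Section \ref{sec4} gives the algorithm below it. Section \ref{sec5} estimates its value, and Section \ref{sec6} concludes.

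\section{Notation and preliminary results}\label{sec2}

\subsection{Notation}
We write $\|X\|_F$, $\|X\|_*$ and $\|X\|$ for the Frobenius, nuclear and operator norms, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values. For vectors, $\|\cdot\|$ is the Euclidean norm. The variance of a random vector $v$ is $\E\|v-\E v\|^2$. For a positive semidefinite quadratic form $Q$, we let $Q^{1/2}$ be a linear map with $\|Q^{1/2}x\|^2=Q(x)$. Algorithms may read their real inputs to polynomially many bits.

\subsection{Preliminary results}
\begin{definition}
The constant $\delta_K(\A)$ is the least $\delta$ such that $(1-\delta)\|X\|_F^2\le\|\A(X)\|^2\le(1+\delta)\|X\|_F^2$ whenever $\rank(X)\le K$. A quadratic form $G$ on matrices is \emph{$(K,\kappa)$-conditioned} if
\begin{equation}\label{cond}
\|X\|_F^2\le G(X)\le\kappa\|X\|_F^2\qquad\text{whenever }\rank(X)\le K.
\end{equation}
The map $\A$ is $(K,\kappa)$-conditioned if $\|\A(\cdot)\|^2$ is.
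\end{definition}
For $\delta<1$, we have $\delta_K(\A)\le\delta$ exactly when $\A/\sqrt{1-\delta}$ is $(K,\kappa)$-conditioned with $\kappa=(1+\delta)/(1-\delta)$. We use the two descriptions interchangeably.

Let $m_0,n_0,m_1,n_1\in\{0,\dots,r\}$. Consider block matrices $X=(X_{ij})_{0\le i,j\le p}$ in which $X_{00}$ is $m_0\times n_0$ and $X_{ij}$ is $m_1\times n_1$ for $i,j\ge1$. For $i,j\ge1$ put
\[
z_i=(X_{0i},X_{i0}),\qquad X_{ij}^{\pm}=(X_{ij}\pm X_{ji})/2,
\]
where the blocks themselves are not transposed. Given positive semidefinite quadratic forms $Q,R,S_+,S_-$, define
\begin{equation}\label{form}
G_p(X)=Q\Big(X_{00},\sum_{i\ge1}X_{ii}\Big)+R(z_1,X_{11})+\sum_{i\ge2}R(z_i,0)+\sum_{\substack{i,j\ge1\\(i,j)\ne(1,1)}}\big[S_+(X_{ij}^+)+S_-(X_{ij}^-)\big].
\end{equation}
Index $0$ will stand for the known part of a solution, index $1$ for its hidden part, and the other indices for imitations of the hidden part.

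\begin{definition}\label{def:obs}
Let $K\ge2r$ and $p_0=2Kr+1$. An \emph{$(r,K,\kappa)$-obstruction} is a choice of block sizes and forms as above such that $G_{p_0}$ is $(K,\kappa)$-conditioned and $R(z^*,Z^*)=0$ for some $(z^*,Z^*)\ne0$. Put
\begin{equation}
\kappa^*(r,K)=\inf\{\kappa:\text{an $(r,K,\kappa)$-obstruction exists}\},\qquad\delta^*=\frac{\kappa^*-1}{\kappa^*+1}.
\end{equation}
\end{definition}

Obstructions exist by Theorem \ref{th:high}, so $\delta^*<1$. Their existence is a first-order statement over $\R$ with rational coefficients. By the Tarski--Seidenberg theorem, $\kappa^*$ is therefore algebraic and computable from $(r,K)$.

\begin{lemma}\label{lem:p}
For an $(r,K,\kappa)$-obstruction, $G_p$ is $(K,\kappa)$-conditioned for every $p\ge1$.
\end{lemma}
\begin{proof}
Apply the same orthogonal transformation to the block indices $2,\dots,p$ of the rows and of the columns. This preserves $G_p$, the rank and the Frobenius norm. A matrix of rank at most $K$ has at most $2K$ left and right singular vectors. The part of each with indices $2,\dots,p$ lies in $W\otimes\R^{m_1}$ or $W\otimes\R^{n_1}$ for a subspace $W\subset\R^{p-1}$ of dimension at most $r$. Hence the matrix can be moved into the blocks with indices at most $p_0$.
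\end{proof}

\begin{lemma}\label{lem:comp}
Let $Y=\left(\begin{smallmatrix}0&z'\\z''&Z\end{smallmatrix}\right)$, where $Z$ has at most $r$ rows and at most $r$ columns. If $Z$ has full rank, the zero block can be replaced by a block $\xi$ so that the resulting matrix has rank at most $r$. For every $Z$,
\begin{equation}\label{gap}
\sum_{j\le r}\sigma_j(Y)-\sum_{j>r}\sigma_j(Y)\ge\|Z\|_*.
\end{equation}
\end{lemma}
\begin{proof}
After transposing if necessary, $Z$ has full row rank. Write $z''=ZT$ and put $\xi=z'T$. The first block column of the completed matrix $X$ is the second times $T$, so $\rank(X)\le r$. Mirsky's inequality gives
\[
\|\xi\|_*=\|X-Y\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(Y)|\ge\|X\|_*-\sum_{j\le r}\sigma_j(Y)+\sum_{j>r}\sigma_j(Y).
\]
Since $\|X\|_*\ge\|\xi\|_*+\|Z\|_*$, we obtain \eqref{gap}. It extends to all $Z$ by continuity.
\end{proof}

The null vector of an obstruction always has $Z^*\ne0$. Otherwise $G_p$ would vanish on a nonzero matrix of rank at most $2r$.

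\begin{lemma}[see \cite{CP}]\label{lem:gauss}
For each $k$ and $\epsilon>0$ there is $C$ with the following property. If $\mathcal W:\R^{p\times p}\to\R^M$ has independent standard Gaussian coefficients and $M\ge Cp$, then $\delta_k(\mathcal W/\sqrt M)\le\epsilon$ with probability $1-e^{-\Omega(p)}$.
\end{lemma}

\begin{lemma}[matrix multiplicative weights, see \cite{AK}]\label{lem:mw}
Let $B_1,\dots,B_T$ be symmetric $N\times N$ matrices with $\|B_j\|\le1$, and let $0<\theta\le1$. Put $\Lambda_j=\theta\sum_{i<j}B_i$ and $\rho_j=e^{\Lambda_j}/(1+\tr e^{\Lambda_j})$. Then, whenever $\|x\|\le1$,
\[
\sum_{j\le T}\langle B_j,xx^\top-\rho_j\rangle\le\theta T+\theta^{-1}\ln(N+1).
\]
\end{lemma}
This is the usual regret bound, applied after a zero row and column are added to each $B_j$.

\section{Reduction from the problem (PQS) to the problem (AMRM)}\label{sec3}
This section shows that every obstruction yields hard instances, provided that the following planted quadratic system is hard to solve.

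\begin{definition}
Let $\psi$ be uniform on the unit sphere of $\R^p$. For $l\le M$, let $g_l\in\R^p$ and $W_l\in\R^{p\times p}$ have independent standard Gaussian entries, and put $B_l=W_l+(g_l^\top\psi-\psi^\top W_l\psi)\psi\psi^\top$. Then
\begin{equation}
(\mathrm{PQS})\qquad\psi^\top B_l\psi=g_l^\top\psi,\qquad l=1,\dots,M.
\end{equation}
An algorithm \emph{solves} (PQS) if, for all large $p$, it receives $(g_l,B_l)_{l\le M}$ and returns a unit vector $\hat\psi$ such that $|\hat\psi^\top\psi|\ge1/2$ with probability at least $1/2$.
\end{definition}

\begin{hypothesis}\label{hyp}
For every fixed positive integer $C$, no randomized polynomial-time algorithm solves (PQS) with $M=Cp$.
\end{hypothesis}

The hypothesis does not involve $r$, $K$ or the RIP. The lowest informative moment of the data is $\E[g_l\otimes B_l\mid\psi]=\psi^{\otimes3}$. Estimating $\psi$ from it is a tensor PCA problem with signal-to-noise ratio of order $\sqrt p$, while the known polynomial-time methods need about $p^{3/4}$ \cite{KWB}. Related evidence for random polynomial systems is given in \cite{HK}.

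\begin{theorem}\label{th:hard}
Fix $r\ge1$, $K\ge2r$ and $\delta\in(\delta^*(r,K),1)$. There are constants $\varepsilon>0$ and $C$ with the following property. Suppose that a randomized polynomial-time algorithm, given $\A$ and $b=\A(X_0)$ with $\delta_K(\A)\le\delta$ and $\rank(X_0)\le r$, returns $\hat X$ such that $\|\hat X-X_0\|_F\le\varepsilon\|X_0\|_F$ with probability at least $2/3$. Then (PQS) with $M=Cp$ can be solved in polynomial time. Under Hypothesis \ref{hyp} no such algorithm exists, even for maps with $O(m+n)$ measurements.
\end{theorem}
\begin{proof}
Let $\kappa=(1+\delta)/(1-\delta)$ and take an $(r,K,\kappa_1)$-obstruction with $\kappa_1<\kappa$. We may assume that $Z^*$ has full rank. Indeed, composing $R$ with a linear map near the identity moves its null vector to any nearby point. This changes $G_{p_0}$ arbitrarily little, which we absorb by rescaling and slightly increasing $\kappa_1$. Let $\xi$ be given by Lemma \ref{lem:comp} for $(z^*,Z^*)$. All these data are constants, and they may be taken algebraic.

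We first extract two linear maps from the system. Let $\Gamma$ be the $M\times p$ matrix with rows $g_l^\top$, let $\Pi=\Gamma\Gamma^+$, and let $\mathcal B(Z)=(\langle B_l,Z\rangle)_l$ and $\mathcal W(Z)=(\langle W_l,Z\rangle)_l$. Put
\[
L=\Gamma^+\mathcal B,\qquad H=M^{-1/2}(I-\Pi)\mathcal B.
\]
Both are computable from the input. With $Z^\circ=Z-(\psi^\top Z\psi)\psi\psi^\top$, we have $\mathcal B(Z)=(\psi^\top Z\psi)\Gamma\psi+\mathcal W(Z^\circ)$. Thus
\begin{equation}\label{LH}
L(Z)=(\psi^\top Z\psi)\psi+\Gamma^+\mathcal W(Z^\circ),\qquad H(Z)=M^{-1/2}(I-\Pi)\mathcal W(Z^\circ).
\end{equation}
Let $k=2Kr^2+1$. Given $\Gamma$, the map $\Pi\mathcal W$ is a standard Gaussian map with $p$ rows. Appending rows and using Lemma \ref{lem:gauss} shows that $\|\Pi\mathcal W(Z)\|\le C_k\sqrt p\,\|Z\|_F$ on matrices of rank at most $k$, with probability $1-o(1)$. For $C\ge9$ we also have $\|\Gamma^+\|\le2/\sqrt M$ with probability $1-o(1)$. Now apply Lemma \ref{lem:gauss} to $\mathcal W$ itself. For any $\epsilon>0$ and sufficiently large $C$, with probability $1-o(1)$, every $Z$ of rank less than $k$ satisfies
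\begin{equation}\label{LHapprox}
\|L(Z)-(\psi^\top Z\psi)\psi\|\le\epsilon\|Z\|_F,\qquad\big|\|H(Z)\|^2-\|Z^\circ\|_F^2\big|\le\epsilon\|Z\|_F^2.
\end{equation}

For a block matrix $X$, regard $\mathbf Z=(X_{ij})_{i,j\ge1}$ and $\mathbf Z^\pm=(X^\pm_{ij})_{i,j\ge1}$ as $p\times p$ arrays of blocks. Let $L$ and $H$ act on such arrays separately at each position within a block. Define
\begin{equation}
\A(X)=\Big(Q^{1/2}\big(X_{00},\textstyle\sum_{i\ge1}X_{ii}\big),\ \big(R^{1/2}(z_i,L(\mathbf Z)_i)\big)_{i\le p},\ \big(S_\pm^{1/2}H(\mathbf Z^\pm)_l\big)_{l\le M,\,\pm}\Big).
\end{equation}
This map has $O(p)$ coordinates.

Suppose $\rank(X)\le K$. Applying one linear functional to every block of $\mathbf Z$ or $\mathbf Z^\pm$ gives a matrix of rank at most $2Kr^2$, so \eqref{LHapprox} applies. Put $X_\psi=\sum_{i,j\ge1}\psi_i\psi_jX_{ij}$. Up to an error $O(\epsilon)\|X\|_F^2$, the value $\|\A(X)\|^2$ equals
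\[
Q\Big(X_{00},\sum_{i\ge1}X_{ii}\Big)+\sum_{i\ge1}R(z_i,\psi_iX_\psi)+\sum_{i,j\ge1}\big[S_+(X_{ij}^+-\psi_i\psi_jX_\psi)+S_-(X_{ij}^-)\big].
\]
This expression is invariant when $\psi$ and the block indices $1,\dots,p$ are rotated together. For $\psi=e_1$ it is $G_p(X)$. By Lemma \ref{lem:p}, if $\epsilon$ is small, a fixed multiple of $\A$ has $\delta_K\le\delta$.

Let $X_0$ have blocks $X_{00}=\xi$, $z_i=\psi_iz^*$ and $X_{ij}=\psi_i\psi_jZ^*$. It is a rotation of the completed matrix, so its rank is at most $r$. By \eqref{LH}, $L(\psi\psi^\top)=\psi$ and $H(\psi\psi^\top)=0$ hold exactly. Since $R(z^*,Z^*)=0$,
\[
b=\A(X_0)=\big(Q^{1/2}(\xi,Z^*),0,0\big),
\]
which is known without $\psi$. We can therefore run the assumed algorithm. As $Z^*\ne0$, a known submatrix of $X_0$ is a fixed nonzero multiple of $\psi\psi^\top$. For a small constant $\varepsilon$, the leading singular vector of the same submatrix of $\hat X$ solves (PQS).
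\end{proof}

On these instances $X_0$ is the unique solution of (AMRM). If $K\ge2r+2$, it is also the global minimizer of a Schatten quasi-norm \cite{MBS}. The difficulty is thus purely computational.

A solver for (PQS) also detects the planted root: on $M$ further pairs, $\sum_l(g_l^\top\hat\psi)(\hat\psi^\top B_l\hat\psi)$ has mean $M(\hat\psi^\top\psi)^3$ and variance $O(M)$. The next theorem shows that detection is hard in the low-degree framework of \cite{KWB}.

\begin{theorem}\label{th:ld}
Let $M=Cp$ with $C\ge1$ fixed. Let $\E_1$ denote expectation under (PQS), and let $\E_0$ denote expectation when all entries of $(g_l,B_l)_{l\le M}$ are independent standard Gaussians. Uniformly over polynomials $F$ of degree at most $D=p/(60C)^2$,
\[
|\E_1F-\E_0F|\le o(1)\,(\E_0F^2)^{1/2}.
\]
\end{theorem}
\begin{proof}
Given $\psi$, the two laws differ only in that the standard Gaussians $g_l^\top\psi$ and $\psi^\top B_l\psi$ are equal instead of independent. Let $h_j$ be the orthonormal Hermite polynomials. Then $\E_1[F\mid\psi]=\E_0[F\Lambda_\psi]$, where
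\[
\Lambda_\psi=\sum_{\alpha\in\mathbb N_0^M,\ 2|\alpha|\le D}\ \prod_lh_{\alpha_l}(g_l^\top\psi)\,h_{\alpha_l}(\psi^\top B_l\psi).
\]
Let $\rho=\psi^\top\psi'$ for an independent copy $\psi'$. For standard Gaussians with correlation $c$, the product $h_ih_j$ has mean $\delta_{ij}c^j$. Together with $\E\rho^k\le(k/p)^{k/2}$, this gives
\[
\E_0(\E_\psi\Lambda_\psi-1)^2=\sum_{1\le j\le D/2}\binom{M+j-1}{j}\E\rho^{3j}\le\sum_{1\le j\le D/2}\Big(30C\sqrt{j/p}\Big)^j.
\]
The $j$th term is at most $2^{-j}$ and tends to zero as $p\to\infty$. The sum is therefore $o(1)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Iterative algorithm for solving the problem (AMRM) below the threshold}\label{sec4}
Fix $r$, $K\ge2r$ and $\kappa<\kappa^*(r,K)$. Let $\A$ be $(K,\kappa)$-conditioned, and let $b=\A(X_0)+w$ with $\rank(X_0)\le r$. The algorithm has a parameter $0<\eta\le1/10$. In this section, the constants in $O(\cdot)$ depend only on $r,K,\kappa$, and $p=p_0$.

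We describe one iteration. Let $\hat X$ be the current estimate, of rank at most $r$. Put $\Delta=\|b-\A(\hat X)\|$, which we assume to be positive, and
\[
y=(b-\A(\hat X))/\Delta,\qquad D=(X_0-\hat X)/\Delta.
\]
For the analysis assume $\|w\|\le\eta\Delta$, so that $\|y-\A(D)\|\le\eta$ and $\|D\|_F\le1.1$. The singular value decomposition gives $D=\bar U\bar V^\top$. Here $\bar U$ and $\bar V$ have $2r$ columns, which span the column and row spaces of $D$, and $\|\bar U\|_F^2+\|\bar V\|_F^2=2\|D\|_*\le4r$. We identify pairs $x=(U,V)$ of this shape with vectors in $\R^N$, where $N=2r(m+n)$.

The iteration explores a tree. A \emph{node} consists of
\begin{itemize}
\item subspaces $\mathcal U\subset\R^m$ and $\mathcal V\subset\R^n$ containing the column and row spaces of $\hat X$;
\item a point $(U_0,V_0)$ in an $\eta$-net of the ball of radius $2\sqrt r$ in $\mathcal U^{2r}\times\mathcal V^{2r}$;
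\item a symmetric $N\times N$ matrix $\Lambda$, which defines $\Sigma=4r\,e^\Lambda/(1+\tr e^\Lambda)$.
\end{itemize}
The \emph{hidden part} $x_1=(U_1,V_1)$ is the component of $(\bar U,\bar V)$ orthogonal to $\mathcal U^{2r}\times\mathcal V^{2r}$. The algorithm does not know it. Because $\mathcal U$ and $\mathcal V$ contain the column and row spaces of $\hat X$,
\begin{equation}\label{hidrank}
\rank(U_1)\le r,\qquad\rank(V_1)\le r.
\end{equation}

Let $x_i=(U_i,V_i)$, $2\le i\le p$, be independent with law $N(0,\Sigma)$. For an array $C=(C_{ij})_{0\le i,j\le p}$ of $2r\times2r$ blocks, put $z_i=(C_{0i},C_{i0})$ and
\[
\Phi(C)=\sum_{i,j=0}^pU_iC_{ij}V_j^\top,\qquad\text{so that}\quad\rank\Phi(C)\le\rank(C).
\]
Let $s(Z)=\E\,\A(U_2ZV_2^\top)$ and $a(\xi,Z)=\A(U_0\xi V_0^\top)+s(Z)$. For $x=(U,V)$ and $z=(z',z'')$, let
\[
f_x(z,Z)=\A(U_0z'V^\top+Uz''V_0^\top+UZV^\top)-s(Z).
\]
Then
\begin{equation}\label{dec}
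\A(\Phi(C))=a\Big(C_{00},\sum_{i\ge1}C_{ii}\Big)+\sum_{i\ge1}f_{x_i}(z_i,C_{ii})+\sum_{i,j\ge1,\ i\ne j}\A(U_iC_{ij}V_j^\top).
\end{equation}
The \emph{tests} of the node are the following functions of $x=(U,V)$:
\begin{enumerate}
\item[(T1)] the coefficients of the quadratic form $C\mapsto\E\|\A(\Phi(C))\|^2-\|f_x(z_1,C_{11})\|^2$, with $x$ in place of $x_1$ and the expectation taken over $x_2,\dots,x_p$;
\item[(T2)] the coefficients of the quadratic form $z\mapsto\|f_x(z,0)\|^2$;
\item[(T3)] $\langle y-a(I,I),f_x((I,I),I)\rangle$;
\item[(T4)] the entries of $U^\top U$ and $V^\top V$;
\item[(T5)] $v^\top x$ and $(v^\top x)^2$, for a unit top eigenvector $v$ of $\Sigma$.
\end{enumerate}
Each test is a polynomial of degree at most two. To see this for (T1), note that the terms of \eqref{dec} other than $f_{x_1}$ are affine in $x_1$, and their expectation does not depend on $x_1$.

There are $O(1)$ tests, and Wick's formula computes their coefficients in polynomial time. They are $O(1)$ on the unit ball, because $\tr\Sigma\le4r$ and $\|\A(UZV^\top)\|\le\sqrt\kappa\|U\|_F\|Z\|_F\|V\|_F$. After dividing them by a common constant, we can write each as $c+l^\top x+x^\top Bx$ with $B$ symmetric and $\|l\|,\|B\|\le1$.

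At the roots of the tree, $\mathcal U$ and $\mathcal V$ are the column and row spaces of $\hat X$, the net point is arbitrary, and $\Lambda=0$. Put $\theta=\eta/(8r)$. Each test provides two kinds of move to a child:
\begin{enumerate}
\item[(a)] replace $\Lambda$ by $\Lambda+\theta B$ or by $\Lambda-\theta B$;
\item[(b)] add the columns of the two components of $l$ to $\mathcal U$ and $\mathcal V$, choose any point of the new net, and reset $\Lambda=0$.
\end{enumerate}
A path may contain at most $4r/\eta^2$ moves (b), and at most $\theta^{-2}\ln(N+1)$ consecutive moves (a). For fixed $\eta$, the branching is bounded and the depth is logarithmic in $N$. The tree therefore has polynomial size.

Call a node \emph{accurate} if $(U_0,V_0)$ is within $\eta$ of $(\bar U,\bar V)-x_1$ and every test satisfies
\begin{equation}\label{acc}
|\langle B,x_1x_1^\top-\Sigma\rangle|\le\eta,\qquad|l^\top x_1|\le\eta.
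\end{equation}

\begin{lemma}\label{lem:exist}
The tree contains an accurate node.
\end{lemma}
\begin{proof}
Follow a path that always chooses a net point within $\eta$ of the projection of $(\bar U,\bar V)$. While the first inequality of \eqref{acc} fails, use move (a) with the sign for which $\pm\langle B,x_1x_1^\top-\Sigma\rangle>\eta$. If this happens $T$ times in a row, Lemma \ref{lem:mw} applied to $x_1/(2\sqrt r)$ gives $2\theta T\le\theta T+\theta^{-1}\ln(N+1)$. So the first inequality holds for all tests within the permitted number of moves.

If the second inequality then fails, use move (b). The enlarged space contains $l$, so $\|x_1\|^2$ decreases by more than $\eta^2$. This can happen at most $4r/\eta^2$ times.
\end{proof}

\begin{lemma}\label{lem:stall}
There is $\eta>0$, depending only on $r,K,\kappa$, such that every accurate node satisfies $\|D-U_0V_0^\top\|_F\le1/(8\sqrt\kappa)$.
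\end{lemma}
\begin{proof}
At an accurate node, the value of each test at $x_1$ is within $O(\eta)$ of its mean under $N(0,\Sigma)$. Define the positive semidefinite forms
\[
Q=\|a\|^2,\qquad R=\|f_{x_1}\|^2,\qquad S_\pm(Z)=\tfrac12\E\|\A(U_2ZV_3^\top\pm U_3ZV_2^\top)\|^2.
\]
Their coefficients are $O(1)$. Let $G_p(C)$ be given by \eqref{form}. We derive three estimates.

Suppose for a moment that $x_1$ is also an independent sample from $N(0,\Sigma)$. Group the last sum in \eqref{dec} by unordered pairs. The terms of \eqref{dec} are then orthogonal in $L^2$. Wick's formula gives
\[
\E\|f_{x_i}(z,Z)\|^2=\E\|f_{x_2}(z,0)\|^2+S_+(Z).
\]
The term of the pair $\{i,j\}$ splits into parts that are even and odd under the exchange of $x_i$ and $x_j$. Its mean square is thus $2S_+(C_{ij}^+)+2S_-(C_{ij}^-)$. This computes the Gaussian mean of (T1). Now return to the true $x_1$, and use (T2) to replace $\E\|f_{x_2}(z,0)\|^2$ by $R(z,0)$. We obtain
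\begin{equation}\label{est1}
\E\|\A(\Phi(C))\|^2=G_p(C)+O(\eta)\|C\|_F^2.
\end{equation}

Next, $(U_0+U_1)(V_0+V_1)^\top$ is within $O(\eta)$ of $D$ in nuclear norm, so $f_{x_1}((I,I),I)=y-a(I,I)+O(\eta)$. The test (T3) has Gaussian mean zero. Hence
\begin{equation}\label{est2}
R((I,I),I)=O(\eta).
\end{equation}

Finally, (T5) gives $\|\Sigma\|=O(\eta)$. Put $P_0=U_0^\top U_0$ and $P_i=U_1^\top U_1$ for $i\ge1$, and define $P_j'$ from $V_0,V_1$ in the same way. We have $U_0^\top U_1=0$. Each entry of $U_i^\top U_j$ has variance $O(\eta)$, because $\tr\Sigma\le4r$. With (T4), this shows that $U_i^\top U_j=\delta_{ij}P_i+O(\sqrt\eta)$ in $L^2$, and likewise for the $V_j$. Therefore
\begin{equation}\label{est3}
\E\|\Phi(C)\|_F^2=\|X\|_F^2+O(\sqrt\eta)\|C\|_F^2,\qquad\text{where }X_{ij}=P_i^{1/2}C_{ij}(P_j')^{1/2}.
\end{equation}

Suppose the lemma is false. Then there are instances and accurate nodes with $\eta\to0$ that violate its conclusion. Their dimensions $m,n,d$ may vary, but $Q,R,S_\pm,P_i,P_j'$ lie in a fixed compact set. Pass to a convergent subsequence and keep the same names for the limits. If $\rank(C)\le K$, then \eqref{cond} holds for every realization of $\Phi(C)$. Taking expectations and using \eqref{est1} and \eqref{est3},
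\begin{equation}\label{lim}
\|X\|_F^2\le G_p(C)\le\kappa\|X\|_F^2\qquad\text{whenever }\rank(C)\le K.
\end{equation}

If $P_iu=0$, then $\E\|U_iu\|^2\to0$ along the subsequence, and similarly on the right. So the limiting forms vanish on every block $uv^\top$ with $P_iu=0$ or $P'_jv=0$. Being positive semidefinite, they depend on $C$ only through $X$. Regard $X_{ij}$ as a map from the range of $P_j'$ to the range of $P_i$. By \eqref{hidrank}, these ranges have dimension at most $r$ for $i,j\ge1$. Taking pseudoinverses shows that each such $X$ comes from an array $C$ of the same rank. By \eqref{lim}, $G_p$ is then a $(K,\kappa)$-conditioned form in $X$.

By \eqref{est2}, $R$ vanishes at the vector $(z^*,Z^*)$ corresponding to $((I,I),I)$. By \eqref{est3}, the norm of this vector is
\[
\lim\|U_0V_1^\top+U_1V_0^\top+U_1V_1^\top\|_F=\lim\|D-U_0V_0^\top\|_F\ge1/(8\sqrt\kappa).
\]
Write $z^*=(z',z'')$. Restrict the rows with index $0$ to the column space of $z'$, and the columns with index $0$ to the row space of $z''$. Both spaces have dimension at most $r$. The result is an $(r,K,\kappa)$-obstruction, which contradicts $\kappa<\kappa^*$.
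\end{proof}

\begin{algorithm}[h]
\caption{Recovery below the threshold}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $\A$, $b$, the rank bound $r$, and $\eta$ from Lemma \ref{lem:stall}
\STATE $X^0=0$
\FOR{$k=0,1,2,\dots$}
\STATE Put $\Delta=\|b-\A(X^k)\|$, and return $X^k$ if $\Delta=0$
\STATE Build the tree for $\hat X=X^k$
\STATE At each node, compute a best approximation of rank at most $r$ to $X^k+\Delta U_0V_0^\top$
\STATE Among these matrices and $X^k$, let $X^{k+1}$ minimize $\|b-\A(X)\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Fix $r\ge1$, $K\ge2r$ and $\kappa<\kappa^*(r,K)$. For every $(K,\kappa)$-conditioned $\A$ and every $b=\A(X_0)+w$ with $\rank(X_0)\le r$, Algorithm \ref{alg} satisfies
\begin{equation}
\|X^k-X_0\|_F\le2^{-k}\|b\|+(1+1/\eta)\|w\|.
\end{equation}
In particular, for fixed $\delta<\delta^*(r,K)$, the problem (AMRM) with $\delta_K(\A)\le\delta$ and a solution of rank at most $r$ can be solved deterministically to relative error $\varepsilon$, in time polynomial in $m$, $n$, $d$ and $\log(1/\varepsilon)$.
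\end{theorem}
\begin{proof}
The residual $\Delta$ never increases. Suppose $\|w\|\le\eta\Delta$. By Lemmas \ref{lem:exist} and \ref{lem:stall}, some node has $\|X^k+\Delta U_0V_0^\top-X_0\|_F\le\Delta/(8\sqrt\kappa)$. Truncation to rank $r$ at most doubles this error. The residual of the truncated matrix is thus at most $\Delta/4+\eta\Delta<\Delta/2$. Hence the residual of $X^k$ is at most $\max\{2^{-k}\|b\|,\|w\|/\eta\}$. Since $X^k-X_0$ has rank at most $2r\le K$, the lower bound in \eqref{cond} gives the claim.

Each iteration performs linear algebra at polynomially many nodes. The estimates above tolerate errors of order $\eta$ in the tests and a small multiple of $\Delta$ in the iterates. Polynomial precision therefore suffices, with the iterates stored as products of rational factors.
\end{proof}

\section{Numerical bounds for the threshold}\label{sec5}
For an integer $t\ge2$, put
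\[
\kappa_t=2t+2\sqrt{t(t-1)}.
\]
In terms of condition numbers, the Cai--Zhang condition at order $tr$ is $\kappa<\kappa_t-1$. Both lower bounds in this section use the following description of an obstruction.

Take an $(r,K,\kappa)$-obstruction. Let $Y$ be the block matrix with $z_1=z^*$, $Y_{11}=Z^*$ and all other blocks zero. Write its singular value decomposition as $Y=\sum_{j\le2r}\sigma_jE_j$, where the $E_j$ have rank one and unit norm. Terms with $\sigma_j=0$ are omitted throughout. By \eqref{gap}, the number $\Omega=\sum_{j\le r}(\sigma_j-\sigma_{r+j})$ is at least $\|Z^*\|_*>0$. So there is a random rank-one block $F$ of unit norm with $\E F=Z^*/\Omega$. A \emph{fresh} matrix is an independent copy of $F$ placed in a diagonal block $(i,i)$, $i\ge2$, that has not been used before.

Let $\A$ stack the square roots of the terms of \eqref{form}. Multiply the component of each term $S_+(X_{ii})$, $i\ge2$, by an independent random sign, which does not change $\|\A(X)\|^2=G_p(X)$. The images of fresh matrices are then independent, with a common mean $s$ and a common variance $c\le\kappa$. Since $R(z^*,Z^*)=0$, we have $\A(Y)=\Omega s$. With $a_j=\sigma_{r+j}/\sigma_j$ and $f_j=-\A(E_{r+j})$, this reads
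\begin{equation}\label{ker}
\sum_{j\le r}\sigma_j\A(E_j)=\sum_{j\le r}\sigma_j\big(a_jf_j+(1-a_j)s\big).
\end{equation}

\subsection{Arbitrary rank}
\begin{theorem}\label{th:high}
For all integers $r\ge1$ and $t\ge2$, we have $\kappa^*(r,tr)\le\kappa_t$. If $t\ge3$, then also $\kappa^*(r,tr)\ge\kappa_t/(1+2t^{-2})$. In particular, $\kappa^*(r,tr)=4t-1+O(1/t)$ uniformly in $r$, and $\kappa^*(r,tr)>\kappa_t-1$ for $t\ge8$.
\end{theorem}
\begin{proof}
For the upper bound, take $m_0=n_0=0$ and $m_1=n_1=r$. Put $u=\kappa_t/2$, $\gamma=u/t$ and
\[
G_p(X)=u\|X\|_F^2-\frac ur(\tr X_{11})^2+\frac\gamma r(\tr X)^2.
\]
This has the form \eqref{form}, and $R$ vanishes at $Z^*=I$. If $\rank(X)\le tr$, then $G_p(X)\le(u+\gamma t)\|X\|_F^2=\kappa_t\|X\|_F^2$.

Let $\lambda=1/(u-1)\le1$, so that $1/\gamma=1-(t-1)\lambda$. Let $T$ be the diagonal matrix equal to $I$ in block $(1,1)$ and to $-\lambda I$ in the other diagonal blocks. Von Neumann's inequality gives $\langle T,X\rangle^2\le r(1+(t-1)\lambda^2)\|X\|_F^2$. Also $(1+\lambda)\tr X_{11}=\langle T,X\rangle+\lambda\tr X$. By the Cauchy--Schwarz inequality,
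\[
\frac{(1+\lambda)^2}r(\tr X_{11})^2\le\Big[\lambda\big(1+(t-1)\lambda^2\big)+\frac{\lambda^2}\gamma\Big]\Big[(u-1)\|X\|_F^2+\frac\gamma r(\tr X)^2\Big].
\]
The first bracket equals $\lambda(1+\lambda)$, and $(1+\lambda)/\lambda=u$. Hence $G_p(X)\ge\|X\|_F^2$.

For the lower bound, take any $(r,tr,\kappa)$-obstruction. For $j\le r$ and $k\in\{t-1,t\}$, define $H_j$ and independent random matrices $T_j^k$ as follows.
\begin{itemize}
\item If $a_j\le1/t$, let $H_j=E_j$ and let $T_j^k$ be the average of $k$ matrices. The first is $-E_{r+j}$ with probability $ka_j$ and is fresh otherwise. The others are fresh.
\item If $a_j>1/t$, let $H_j=E_j+a_jE_{r+j}$, and let $T_j^k$ be $1-a_j$ times the average of $k-1$ fresh matrices.
\end{itemize}
Put $H=\sum_j\sigma_jH_j$ and $T^k=\sum_j\sigma_jT_j^k$. By \eqref{ker}, $\E\A(T^k)=\A(H)$. Let $v_j^k$ be $k$ times the variance of $\A(T_j^k)$. In the two cases it equals, respectively,
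\[
a_j(1-ka_j)\|f_j-s\|^2+(1-a_j)c\qquad\text{and}\qquad(1-a_j)^2ck/(k-1).
\]
By \eqref{cond} and Jensen's inequality, $\|f_j-s\|^2\le2\kappa$. In both cases it follows that $v_j^{t-1}\le v_j^t+2\kappa/t^2$, and also $t\|T_j^t\|_F^2\le1$.

Let $\omega=(\sqrt t+\sqrt{t-1})^{-2}$ and $\mu=\sqrt{(t-1)\omega}$, so that $(1-\mu)^2=t\omega$. We have $\|H_j-\mu T_j^{t-1}\|_F^2\ge1+\omega$. In the first case this is an equality. In the second it follows from
\[
a_j^2+\frac{\mu^2(1-a_j)^2}{t-2}\ge\frac{\mu^2}{t-2+\mu^2}\ge\omega.
\]
Both $H-\mu T^{t-1}$ and $T^t$ have rank at most $tr$. Therefore
\begin{align*}
(1+\omega)\sum_{j\le r}\sigma_j^2&\le\E\|\A(H-\mu T^{t-1})\|^2=t\omega\|\A(H)\|^2+\omega\sum_{j\le r}\sigma_j^2v_j^{t-1}\\
&\le t\omega\,\E\|\A(T^t)\|^2+\frac{2\omega\kappa}{t^2}\sum_{j\le r}\sigma_j^2\le\omega\kappa\Big(1+\frac2{t^2}\Big)\sum_{j\le r}\sigma_j^2.
\end{align*}
Since $1+1/\omega=\kappa_t$, the lower bound follows. The last two claims follow from $\kappa_t=4t-1+O(1/t)$ and $\kappa_t<4t-1$.
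\end{proof}

\subsection{Rank one}
The obstruction in Theorem \ref{th:high} hides the whole solution. At rank one and order two it is not optimal: a better obstruction leaves part of the solution visible. So $\kappa_t$ is not the threshold in general.

\begin{theorem}\label{th:one}
We have $6.58<\kappa^*(1,2)<4+2\sqrt2$. Consequently $0.736<\delta^*(1,2)<(7+4\sqrt2)/17$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take a $(1,2,\kappa)$-obstruction and write \eqref{ker} as $f_0=af+(1-a)s$, where $f_0=\A(E_1)$ and $0\le a<1$. If $a=0$, the terms containing $f$ are absent. Let $\|f_0\|^2=1+\mu^2$ with $\mu\ge0$. Apply the lower bound in \eqref{cond} to the span of $E_1,E_2$, and in expectation to the span of $E_1$ and a fresh matrix. This gives
\[
\langle f_0,f\rangle^2\le\mu^2(\|f\|^2-1),\qquad\langle f_0,s\rangle^2\le\mu^2(\|s\|^2+c-1).
\]
In particular $\mu>0$. The upper bound, applied to $E_2$ and to a sum of two fresh matrices, gives $\|f\|^2\le\kappa$ and $2\|s\|^2+c\le\kappa$.

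Put $\rho=\sqrt{\kappa-1}$, $u=a\langle f_0,f\rangle/\mu$ and $v=(1-a)\langle f_0,s\rangle/\mu=\mu+1/\mu-u$. Then $|u|\le a\rho$, and
\[
(1-a)^2\rho^2\ge(1-a)^2(\|s\|^2+c-1)+\|f_0-af\|^2\ge v^2+(\mu-u)^2+1+a^2.
\]
The vector $(0.8,0.24,0.54,0.1)$ has norm less than one. Hence
\[
(1-a)\rho\ge1.04\mu+0.8/\mu+0.54+0.1a-1.04u\ge2.364+0.1a-1.04a\rho.
\]
So $\rho\ge2.364+a(0.1-0.04\rho)$, which forces $\rho\ge2.364$ and $\kappa\ge6.588$.

\emph{Upper bound.} Take all block sizes equal to one, with standard basis $e_0,\dots,e_p$. For small $\phi>0$, put $Y=e_1e_1^\top+\phi(e_0e_1^\top+e_1e_0^\top)$, $\tilde X=X-X_{11}Y$ and
\[
G(X)=(\tr X)^2+2\|\tilde X\|_F^2+\phi^2\Theta(X),\qquad\Theta(X)=3\|\tilde Xe_0\|^2+3\|\tilde X^\top e_0\|^2-3.1X_{00}\tr X.
\]
This has the form \eqref{form} with positive semidefinite components, and $R$ vanishes at $((\phi,\phi),1)$. It suffices to prove that, for some $c_0>0$ and small $\phi$,
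\[
(2-\sqrt2+c_0\phi^4)\|X\|_F^2\le G(X)\le4\|X\|_F^2\qquad\text{whenever }\rank(X)\le2,
\]
since $4/(2-\sqrt2)=4+2\sqrt2$. Let $\|X\|_F=1$, and let $\Pi$ be a rank-two orthogonal projection with $\Pi X=X$.

For the right inequality, put $\sigma=\tr X/2$, $\epsilon=\|X-\sigma\Pi\|_F$, $\ell=|\sigma|\,\|\Pi e_0\|$ and $\varrho=|X_{11}|+\epsilon$. Expanding,
\[
4-G(X)=2\epsilon^2+(2-4\phi^2)X_{11}^2+4\phi X_{11}(X_{01}+X_{10})-\phi^2\Theta(X).
\]
From $\Pi_{01}^2\le\Pi_{00}\Pi_{11}$ we get $|X_{01}|+|X_{10}|=O(\sqrt{\ell\varrho}+\varrho)$. Also $X_{00}\tr X=2\sigma\langle\Pi e_0,Xe_0\rangle=2\ell^2+O(\ell\epsilon)$, so $\Theta(X)=-0.2\ell^2+O(\ell\varrho+\varrho^2)$. Hence
\[
4-G(X)\ge\varrho^2+0.2\phi^2\ell^2-O(\sqrt\phi)(\varrho^2+\phi^2\ell^2)\ge0.
\]

For the left inequality, write $Y$ as a multiple of $u_1u_1^\top-au_0u_0^\top$ with $u_0,u_1$ orthonormal. Here $a=\phi^2+O(\phi^4)$ and $e_0=\cos\vartheta\,u_0+\sin\vartheta\,u_1$, with $\vartheta=\phi+O(\phi^3)$. Put $x_{ij}=u_i^\top Xu_j$. Since $\|\tilde X\|_F^2\ge1-(x_{11}-ax_{00})^2/(1+a^2)$,
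\begin{equation}\label{pert}
G(X)-(2-\sqrt2)\ge\beta(X)+4ax_{11}x_{00}+2a^2(x_{11}^2-x_{00}^2)+\phi^2\Theta(X)-O(\phi^6),
\end{equation}
where $\beta(X)=(\tr X)^2+\sqrt2\|X\|_F^2-2x_{11}^2$. The other terms are $O(\phi^2)$, so we may assume $\beta(X)\le\phi$.

Let $\tau=\sqrt2-1$ and $T=u_1u_1^\top-\tau(I-u_1u_1^\top)$. Then $2x_{11}^2=(\langle T,X\rangle+\tau\tr X)^2\le\langle T,X\rangle^2/(1-\tau^2)+(\tr X)^2$. Using $1+\tau^2=\sqrt2(1-\tau^2)$, we obtain
\[
(1-\tau^2)\beta(X)\ge(1-\tau^2)\|u_1-\Pi u_1\|^2+\big(\|\Pi T\|_F^2-\langle\Pi T,X\rangle^2\big).
\]
Both terms on the right are nonnegative. So, after rescaling $X$ by a factor bounded away from zero and infinity in modulus,
\[
X=u_1u_1^\top-\tau vv^\top+J,\qquad\epsilon:=\|J\|_F=O\big(\sqrt{\beta(X)}\big),
\]
for a unit vector $v\perp u_1$. Put $\ell=|v^\top u_0|$. Since $X$ has rank two, its Schur complement vanishes, and its compression to $\{u_1,v\}^\perp$ is $O(\epsilon^2)$. Therefore
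\begin{align*}
x_{00}&=-\tau\ell^2+O(\ell\epsilon+\epsilon^2),& X_{00}&=\phi^2-\tau\ell^2+O(\ell\epsilon+\epsilon^2+\phi\epsilon+\phi^2\ell^2+\phi^4),\\
x_{11}&=1+O(\epsilon),&\tr X&=1-\tau+O(\epsilon).
\end{align*}
Moreover, $\|\tilde Xe_0\|$ and $\|\tilde X^\top e_0\|$ both equal $\tau\ell+O(\epsilon+\phi^2)$. Substituting, the right side of \eqref{pert} becomes
\[
\beta(X)+\tau\big[6\tau+3.1(1-\tau)-4\big]\phi^2\ell^2+\big[2-3.1(1-\tau)\big]\phi^4+O(\phi)(\epsilon^2+\phi^2\ell^2+\phi^4).
\]
The two brackets exceed $0.3$ and $0.18$, respectively, and $\beta(X)$ is at least a constant times $\epsilon^2$. For small $\phi$ the expression is at least $\phi^4/10$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec6}
For each fixed rank $r$ and order $K\ge2r$, a single algebraic number $\delta^*(r,K)$ governs polynomial-time recovery under the RIP. Below it, the problem (AMRM) can be solved unconditionally. Above it, no polynomial-time algorithm succeeds on all instances if Hypothesis \ref{hyp} holds, whatever surrogate of the rank it uses. For rank one and order two, this gives recovery beyond $1/\sqrt2$ up to a threshold between $0.736$ and $0.7446$.

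Three limitations remain. The hardness rests on an average-case hypothesis rather than on a worst-case assumption. The algorithm is not practical, and it does not cover ranks that grow with the dimension. The threshold is characterized exactly by Definition \ref{def:obs}, but we have only bounds for its numerical value.

\end{document}
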